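# SHORT PROOFS FOR SUFFICIENT REASONS OF GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Sufficient Reasons for Explaining GNNs* rests on two results. The first describes the decision classes of a graph neural network (GNN): at each graph size, they are disjunctions of primitive sentences of the counting logic $\mathrm C_2$. The second is a PAC guarantee for a randomized deletion algorithm. We give simpler, self-contained proofs of both at full strength. The first follows from a single three-case induction, which replaces the Weisfeiler–Leman characterization of GNNs, a definability result for $\mathrm C_2$-equivalence classes, and a formula-rewriting procedure. The second follows, for the same algorithm and sample size, from Markov's inequality applied to $2^{K}$ and $2^{-K}$, where $K$ counts the sampled counterexamples.

## 1 INTRODUCTION

A prediction of a GNN can be explained by a set of positive and negative facts about the input that force it. Anonymous (2027), henceforth the *source paper*, calls such a set a *sufficient reason* and requires it to work for all graphs of the input's size. That paper labels no single theorem as its main one, but its abstract announces two results. One is the description of decision classes size by size (its Theorems 4.1–4.3 and Corollary 4.4). The other is the guarantee for its algorithm (its Theorem 5.2). We prove both, and we keep the source's numbers for these statements.

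The original proof of the first result has three stages. Published theorems on the Weisfeiler–Leman test show that GNNs respect $\mathrm C_2$-equivalence. A lemma of Otto (2017) then defines each equivalence class by a sentence. Finally, two rewriting rules move negations inward and disjunctions outward. The second rule negates compound formulas, and removing those negations can create new disjunctions. The rewriting therefore also needs a termination argument, which the source paper omits.

An example shows how to avoid these stages. Suppose that a graph has five vertices, of which *at least two are red and at least three are not red*. Then exactly two are red. In general, **lower bounds on the parts of a partition are exact when they add up to the size of the whole.** A conjunction of lower bounds can thus specify an entire multiset, and a multiset is all that a counting quantifier or a GNN aggregation reads.

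This note makes three contributions. (1) We turn the observation into one lemma that treats formulas and GNNs together (Section 3). (2) We read off the stratification and the normal form from it, with no rewriting and no imported theorem (Section 4). (3) We prove the PAC guarantee directly from Markov's inequality (Section 5). The first two take a different route from the source paper. The third shortens a classical argument and is not a new method.

## 2 PRELIMINARIES

A *graph* $\mathcal G$ consists of a finite nonempty set $V$, a symmetric irreflexive relation $E$, and unary predicates $P_1,\dots,P_r$, with $r$ fixed. Its *size* is $|V|$, and $\mathsf{Graphs}_n$ is the class of graphs of size $n$.

The *atoms* are $E(u,w)$, $P_i(u)$ and $u=w$, where $u,w\in\{x,y\}$. Atoms and negated atoms are *literals*. The formulas of $\mathrm C_2$ are generated from atoms by $\neg$, $\wedge$ and the quantifiers $\exists^{\ge k}x$, $\exists^{\ge k}y$ for $k\ge1$. Other connectives and quantifiers are abbreviations. A formula is *primitive* if it is generated from literals by $\wedge$ and $\exists^{\ge k}$ alone. In particular, it may not use exact or upper counting bounds. An empty disjunction is false.

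Two graphs are *$\mathrm C_2$-equivalent* if no $\mathrm C_2$ sentence separates them. The class $\mathsf{Graphs}_n$ is defined by the sentence
$$\mathsf{Size}_n=\exists^{\ge n}x\,(x=x)\wedge\neg\exists^{\ge n+1}x\,(x=x).$$
It is finite up to isomorphism, so it consists of finitely many equivalence classes.

### 2.1 Graph Neural Networks

A GNN $f$ starts at each vertex $a$ from the vector $\boldsymbol v^{(0)}_a$ of truth values of $P_1(a),\dots,P_r(a)$. It computes
$$\boldsymbol v^{(l+1)}_a=\mathsf{comb}_l\Big(\boldsymbol v^{(l)}_a,\ \mathsf{agg}_l\{\!\{\boldsymbol v^{(l)}_b\mid E(a,b)\}\!\}\Big),\qquad f(\mathcal G)=\mathsf{ro}\Big(\mathsf{agg}\{\!\{\boldsymbol v^{(L)}_a\mid a\in V\}\!\}\Big),$$
where $0\le l<L$ and double braces denote multisets. The combination, aggregation and readout functions may be arbitrary.

## 3 PRIMITIVE PARTITIONS

Formulas and GNNs are both evaluated by reading atoms, applying functions and collecting multisets. We record this in a definition, following Hella et al. (1999) and Geerts & Reutter (2022). A *point* is a triple $(\mathcal G,a,b)$, where the vertices $a,b$ interpret $x,y$. Its size is that of $\mathcal G$.

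**Definition 3.1.** *Terms*, and their values at points, are generated by three rules.

1. An atom is a term, and its value is its truth value.
2. If $t_1,\dots,t_j$ are terms, $j\ge1$, and $g$ is any function of their values, then $g(t_1,\dots,t_j)$ is a term.
3. If $t$ is a term, so is $\{\!\{t\}\!\}_y$. It binds $y$, and its value at $(\mathcal G,a,b)$ is $\{\!\{t(\mathcal G,a,b')\mid b'\in V\}\!\}$. The term $\{\!\{t\}\!\}_x$ is defined symmetrically.

A term without free variables is *closed*. Its value depends only on the graph.

*Every $\mathrm C_2$ sentence is a closed term.* Connectives are functions of truth values, and $\exists^{\ge k}y\,\varphi$ is a function of $\{\!\{\varphi\}\!\}_y$. The same holds for $x$.

*Every GNN is a closed term.* The vector $\boldsymbol v^{(0)}_x$ is a function of the atoms in the variable $x$. Given a term for $\boldsymbol v^{(l)}_x$, exchanging $x$ and $y$ throughout gives one for $\boldsymbol v^{(l)}_y$. Then $\boldsymbol v^{(l+1)}_x$ is a function of $\boldsymbol v^{(l)}_x$ and $\{\!\{(E(x,y),\boldsymbol v^{(l)}_y)\}\!\}_y$: keep the vectors paired with *true*, aggregate them, and combine. Finally, $f$ is a function of $\{\!\{\boldsymbol v^{(L)}_x\}\!\}_x$.

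One statement about terms therefore covers both. All proofs are in Appendix A.

**Lemma 3.2 (Partition lemma).** *Fix $n\ge1$. For every term $t$ there is a finite set of primitive formulas, called its* cells, *whose free variables are free in $t$, such that*

*(i) every point of size $n$ satisfies exactly one cell, and*

*(ii) points of size $n$ that satisfy the same cell give $t$ the same value.*

**Example 3.3.** Let $n=3$. The cells of $E(x,y)$ are $E(x,y)$ and $\neg E(x,y)$. The cells of $\{\!\{E(x,y)\}\!\}_y$ include
$$\theta_d(x)=\exists^{\ge d}y\,E(x,y)\wedge\exists^{\ge 3-d}y\,\neg E(x,y),\qquad d=1,2.$$
The two bounds sum to three, so $\theta_d$ says that $x$ has degree exactly $d$. One more step gives the cell $\exists^{\ge2}x\,\theta_1\wedge\exists^{\ge1}x\,\theta_2$, which says that the degrees are $1,1,2$.

## 4 WHAT DOES A GNN DECIDE AT A FIXED SIZE?

The cells of a closed term are sentences, so each of its values is described at size $n$ by a disjunction of cells. This yields the structural results of the source paper. Let $f$ be a GNN and $c$ one of its outputs.

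**Theorem 4.1.** *The class $f^{-1}(c)$ is the class of models of a set $T_c$ of $\mathrm C_2$ sentences.*

We obtain $T_c$ by taking one sentence for each size from the next theorem.

**Theorem 4.2.** *For every $n\ge1$, some $\mathrm C_2$ sentence $\varphi_n$ holds in a graph $\mathcal H$ of size $n$ exactly when $f(\mathcal H)=c$. The class $f^{-1}(c)\cap\mathsf{Graphs}_n$ is a union of finitely many $\mathrm C_2$-equivalence classes.*

Our $\varphi_n$ is a disjunction of primitive sentences by construction. The same construction applies to any sentence in place of $f$.

**Theorem 4.3.** *For every $n\ge1$, each $\mathrm C_2$ sentence agrees on $\mathsf{Graphs}_n$ with a finite disjunction of primitive sentences.*

**Corollary 4.4.** *For each graph $\mathcal G$ of size $n$ there is a primitive sentence $\varphi_{\mathcal G}$ such that the models of $\mathsf{Size}_n\wedge\varphi_{\mathcal G}$ are exactly the graphs $\mathrm C_2$-equivalent to $\mathcal G$.*

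The invariance of GNNs under $\mathrm C_2$-equivalence, from which the original proof starts, is here a consequence of Theorem 4.1.

## 5 CERTIFYING THE DELETION ALGORITHM

Fix a GNN $f$ and a graph $\mathcal G$. Let $\mathsf{Lit}(\mathcal G)$ be the set of ground literals true in $\mathcal G$, and put $N=|\mathsf{Lit}(\mathcal G)|\ge1$. A *completion* of $\mathbb S\subseteq\mathsf{Lit}(\mathcal G)$ is a graph on the same vertices that satisfies $\mathbb S$. For a distribution $\mathcal D$ on graphs, $\mathcal D(\cdot\mid\mathbb S)$ is its conditioning on the completions of $\mathbb S$. As in the source paper, these conditional distributions are taken to be defined.

**Definition 5.1.** Put $p(\mathbb S)=P_{\mathcal H\sim\mathcal D(\cdot\mid\mathbb S)}\big(f(\mathcal H)\ne f(\mathcal G)\big)$. The set $\mathbb S$ is *$\varepsilon$-sufficient* if $p(\mathbb S)\le\varepsilon$. It is *$\eta$-non-redundant* if $p(\mathbb S\setminus\{\ell\})>\eta$ for every $\ell\in\mathbb S$.

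**Algorithm 1** (Anonymous, 2027), with the sample size rounded up to an integer.

1. Set $\mathbb S=\mathsf{Lit}(\mathcal G)$ and $m=\lceil 12\ln(N(N+1)/\delta)/\varepsilon\rceil$.
2. Make a *pass*, which *tests* each $\ell\in\mathbb S$ in turn. A test draws $m$ fresh independent samples from $\mathcal D(\cdot\mid\mathbb S\setminus\{\ell\})$ and counts the number $K$ on which $f$ differs from $f(\mathcal G)$. It deletes $\ell$ from $\mathbb S$ if $K\le m\varepsilon/2$.
3. If the pass deleted nothing or $\mathbb S$ is empty, return $\mathbb S$. Otherwise go to step 2.

**Theorem 5.2.** *Let $\varepsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$, the output of Algorithm 1 is both $\varepsilon$-sufficient and $(\varepsilon/4)$-non-redundant. Every run evaluates $f$ at most $1+mN(N+1)/2$ times, which is $O(N^2\ln N^2)$ for fixed $\varepsilon,\delta$.*

The original proof goes through two lemmas. They invoke the two multiplicative Chernoff bounds and a stochastic comparison of binomial variables. The Chernoff bounds are in turn usually proved by optimizing an exponential moment and estimating the result by calculus. Fixing the base of the exponential at $2$ makes the optimization, the calculus and the comparison unnecessary.

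## 6 RELATED WORK

Describing a structure by the types of its elements goes back to the distributive normal forms of Hintikka (1953). Counting versions are standard (Immerman & Lander, 1990; Cai et al., 1992; Otto, 2017), and they apply to GNNs through the results of Xu et al. (2019) and Morris et al. (2019). Translations of GNNs into logic commonly prove invariance under a bisimulation and then define its classes by characteristic formulas (Luo & Virtema, 2026); see Kuusisto & Lutz (2026) for a survey. The usual characteristic formulas contain upper counting bounds or universal clauses, so they are not primitive. Wałęga & Cuenca Grau (2026) obtain negation-free formulas under a preservation hypothesis on the classifier. Here the classifier is arbitrary and the size is fixed.

The closest precedents for Section 3 are Hella et al. (1999), who study aggregate terms through counting logic, and Geerts & Reutter (2022), who treat GNNs as such terms. The idea of reaching counting logic by induction on terms is theirs. What we add is the induction hypothesis that the formulas form a *finite primitive partition*, which produces the normal form during the translation. We know of no earlier proof of that normal form besides the source paper's.

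The counting observation also has precedents. A known total replaces negation in inductive counting (Immerman, 1988; Szelepcsényi, 1988). Abramsky et al. (2017) use its counterpart for pebble games, namely that an injection between finite sets of equal size is a bijection. The source paper uses the two-part case in its Lemma A.5 and in its sentence for 2-regular graphs on six vertices.

Greedy deletion with sampled tests was studied for feature vectors by Izza et al. (2023), using Hoeffding's inequality. Our estimate for a single test is the exponential-moment method of Bernstein and Chernoff, surveyed by Mulzer (2018). The bases $2$ and $1/2$ are the ones that the textbook proof (Mitzenmacher & Upfal, 2005) selects at $p=\varepsilon/4$ and $p=\varepsilon$. The union bound over tests follows the source paper.

## 7 CONCLUSION

Both headline results of the source paper have short proofs from the definitions. The stratification and the normal form are two instances of one lemma, whose only nontrivial step compares two vectors with the same sum. The PAC guarantee needs one expectation and Markov's inequality. The normal form can still be very long, and we make no claim of improving its length or the algorithm's running time.

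## A PROOFS

### A.1 Proofs for Sections 3 and 4

**Lemma A.1 (Lemma 3.2 restated).** *Fix $n\ge1$. Every term $t$ has finitely many primitive cells, with free variables among those of $t$, such that (i) each point of size $n$ satisfies exactly one cell, and (ii) that cell determines the value of $t$.*

*Proof.* We use induction on the term. All points have size $n$.

For an atom $\alpha$, take the cells $\alpha$ and $\neg\alpha$.

For $g(t_1,\dots,t_j)$, take all conjunctions $\pi_1\wedge\dots\wedge\pi_j$, where $\pi_i$ is a cell of $t_i$. A point satisfies exactly one of them. It determines every $t_i$, and hence $g(t_1,\dots,t_j)$.

For $\{\!\{t\}\!\}_y$, let $\pi_1,\dots,\pi_s$ be the cells of $t$. For each vector $\boldsymbol k=(k_1,\dots,k_s)$ of nonnegative integers with sum $n$, take
$$\chi_{\boldsymbol k}=\bigwedge_{i:\,k_i>0}\exists^{\ge k_i}y\ \pi_i .$$
This formula is primitive, and $y$ is not free in it. Given a point $(\mathcal G,a,b)$, let $d_i$ count the vertices $b'$ for which $(\mathcal G,a,b')$ satisfies $\pi_i$. By (i) for $t$, the $d_i$ also sum to $n$. Therefore
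$$(\mathcal G,a,b)\models\chi_{\boldsymbol k}\iff d_i\ge k_i\text{ for all }i\iff\boldsymbol d=\boldsymbol k ,$$
which proves (i). By (ii) for $t$, each cell $\pi_i$ with $d_i>0$ contributes $d_i$ copies of one fixed value to the multiset $\{\!\{t\}\!\}_y$. So $\boldsymbol k=\boldsymbol d$ determines the multiset, which proves (ii). The case $\{\!\{t\}\!\}_x$ is symmetric. ∎

**Theorem A.2 (Theorems 4.1–4.3 restated).** *On $\mathsf{Graphs}_n$, every $\mathrm C_2$ sentence and every condition $f(\mathcal H)=c$ is equivalent to a finite disjunction of primitive sentences. The class $f^{-1}(c)\cap\mathsf{Graphs}_n$ is a finite union of $\mathrm C_2$-equivalence classes, and $f^{-1}(c)$ is the class of models of a set $T_c$ of $\mathrm C_2$ sentences.*

*Proof.* Let $t$ be a closed term and $w$ a value. By Lemma A.1, the condition $t=w$ is equivalent on $\mathsf{Graphs}_n$ to the disjunction of the cells on which $t$ takes the value $w$. These cells are primitive sentences. Taking for $t$ a $\mathrm C_2$ sentence, with $w=\textit{true}$, gives Theorem 4.3.

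Taking $t=f$ and $w=c$ gives the sentence $\varphi_n$ of Theorem 4.2. The class $f^{-1}(c)\cap\mathsf{Graphs}_n$ is defined by $\mathsf{Size}_n\wedge\varphi_n$, so it is a union of some of the finitely many equivalence classes in $\mathsf{Graphs}_n$.

Every graph satisfies $\mathsf{Size}_n$ for exactly one $n$, so $T_c=\{\mathsf{Size}_n\to\varphi_n\mid n\ge1\}$ gives Theorem 4.1. ∎

**Corollary A.3 (Corollary 4.4 restated).** *The equivalence class of a graph $\mathcal G$ of size $n$ is defined by $\mathsf{Size}_n\wedge\varphi_{\mathcal G}$ for some primitive sentence $\varphi_{\mathcal G}$.*

*Proof.* For each of the finitely many other classes in $\mathsf{Graphs}_n$, choose a sentence that is false there and true in $\mathcal G$. Let $\psi$ be the conjunction of these sentences and $\mathsf{Size}_n$, and let $\varphi_{\mathcal G}$ be the cell of $\psi$ that $\mathcal G$ satisfies. By (ii), every model of $\mathsf{Size}_n\wedge\varphi_{\mathcal G}$ satisfies $\psi$ and so is equivalent to $\mathcal G$. Conversely, a graph equivalent to $\mathcal G$ satisfies $\mathsf{Size}_n\wedge\varphi_{\mathcal G}$ because $\mathcal G$ does. ∎

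### A.2 Proof for Section 5

**Theorem A.4 (Theorem 5.2 restated).** *Algorithm 1 evaluates $f$ at most $1+mN(N+1)/2$ times. With probability at least $1-\delta$, its output is $\varepsilon$-sufficient and $(\varepsilon/4)$-non-redundant.*

*Proof.* The passes start from sets of distinct sizes in $\{1,\dots,N\}$, so there are at most $N(N+1)/2$ tests. Each costs $m$ evaluations, and one more computes $f(\mathcal G)$.

Condition on the history before a test. This fixes $p=p(\mathbb S\setminus\{\ell\})$. The $m$ samples are fresh and independent, so for $z>0$,
$$\mathbb E\,z^K=(1+(z-1)p)^m\le e^{(z-1)mp}.$$
Say that the test *errs* if it deletes $\ell$ although $p>\varepsilon$, or keeps $\ell$ although $p\le\varepsilon/4$. Put $\tau=m\varepsilon/2$. Markov's inequality for $2^{-K}$ and for $2^K$ gives
$$\begin{aligned}
p>\varepsilon:&\qquad P(K\le\tau)\le 2^{\tau}e^{-mp/2}\le(2/e)^{\tau},\\
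p\le\varepsilon/4:&\qquad P(K>\tau)\le 2^{-\tau}e^{mp}\le(\sqrt e/2)^{\tau}.
\end{aligned}$$
Since $12/5<e<25/9$, both bases are less than $5/6\le e^{-1/6}$. Whatever the history, the test therefore errs with probability at most $e^{-\tau/6}\le\delta/(N(N+1))$. By the union bound, with probability at least $1-\delta/2$ no test errs.

Suppose that none does. The initial set has $\mathcal G$ as its only completion, and every deletion produces a set with $p\le\varepsilon$. So the output $\mathbb S$ is $\varepsilon$-sufficient. If $\mathbb S$ is empty, it is vacuously non-redundant. Otherwise the last pass tested $\mathbb S\setminus\{\ell\}$ for every $\ell\in\mathbb S$ and kept $\ell$, so $p(\mathbb S\setminus\{\ell\})>\varepsilon/4$ for all $\ell\in\mathbb S$. ∎
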